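\documentclass[aps,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage[T1]{fontenc}
\newcommand{\statement}[2]{\par\medskip\noindent\textbf{#1:} {\itshape #2}\par\medskip}
\newcommand{\pf}[1]{\par\noindent\emph{#1:} }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{For all large $n$, all $n$-variable functions can be perfectly quadratized with only as many auxiliary variables as parameter counting requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exact number of auxiliary variables needed to quadratize an arbitrary real function of $n$ binary variables, for all sufficiently large $n$. It is the nearest integer to $2^{(n+1)/2}$, minus $n$. This many suffice for every function, and almost every function needs this many. The number is the lower bound obtained by comparing the number of coefficients with the number of function values. Dattani and Chau attained that bound for $n=4$, and as far as we know the exact answer was not known for any larger $n$. More generally, for every fixed $k\ge2$ and all sufficiently large $n$, parameter counting gives the exact cost of reduction to degree $k$. One formula serves all functions, and its coefficients exceed the largest absolute function value by at most a polynomial in $n$. For large $n$ we also obtain the exact size of the smallest universal fully connected Boltzmann machine. For moderate $n$ we give a separate closed formula, which for every odd $n$ is within $n+1$ variables of the worst-case optimum.
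\end{abstract}
\maketitle

\section{Introduction}

Annealers and many classical solvers accept only quadratic functions of binary variables, so other functions must first be rewritten \cite{Rosenberg,Book}. A \emph{perfect degree-$k$ reduction} of $f:\{0,1\}^n\to\mathbb R$ with $m$ auxiliary variables is a polynomial $Q$ of degree at most $k$ such that
\begin{equation}
f(x)=\min_{b\in\{0,1\}^m}Q(x,b)\qquad\text{for all }x\in\{0,1\}^n .
\end{equation}
For $k=2$ it is a \emph{perfect quadratization}. How large must $m$ be if $f$ is arbitrary?

Anthony, Boros, Crama and Gruber \cite{Anthony} showed that for $k=2$ the answer has order $2^{n/2}$. Their lower bound is a dimension count: a quadratic in $N=n+m$ variables has $1+N(N+1)/2$ coefficients, and these must account for $2^n$ values. Their upper bound uses pairwise covers. Splitting the variables into two halves and naming every product inside each half costs
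\begin{equation}
2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-n-2\label{eq:covers}
\end{equation}
auxiliary variables. The difference between the two bounds grows exponentially with $n$.

Dattani and Chau \cite{DC} proved that 1 auxiliary variable suffices for $n=4$. A quadratic in 5 variables has 16 coefficients and a function of 4 variables has 16 values, so in their theorem no coefficient is wasted. Their proof distinguishes 35 cases, and it leaves open whether such efficiency is an accident of small size. We show that the dimension count gives the exact answer for every sufficiently large $n$, and that the same holds for every fixed target degree.

An exact result leaves very little room. Removing one variable from a quadratic removes $N$ coefficients, so fewer than $N$ coefficients are spare. We therefore cannot afford even one variable whose couplings serve only to enforce constraints. This applies to the $n$ original variables too.

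We store most values of $f$ in the couplings between `selector' variables, in the spirit of the row-and-column construction of Boros, Crama and Rodr\'iguez-Heck \cite{BCR}. A small circuit, enforced by penalties in the usual way \cite{Rosenberg,Biamonte}, translates the active selectors into $x$. The new step is to make the couplings between the circuit and the selectors store values as well. We keep two copies of the circuit. Special selectors switch off one copy and leave a single gate in it free to take either value, while the other copy does the translation. Each tie of this kind gives one more place to store a value. For $k=2$ only polynomially many (in $n$) coefficients are then lost. Finally, a theorem on Diophantine approximation shows that rounding $N$ up to an integer always supplies more than this when $n$ is large.

\section{Results}

Write $\|f\|=\max_x|f(x)|$, and let $\lfloor\cdot\rceil$ denote the nearest integer. `Almost every' refers to Lebesgue measure on the $2^n$ values of $f$.

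\statement{Theorem 1}{There is an effectively computable $n_0$ such that, for $n\ge n_0$, every $f:\{0,1\}^n\to\mathbb R$ has a perfect quadratization with
\[
\big\lfloor 2^{(n+1)/2}\big\rceil-n
\]
auxiliary variables, and almost every $f$ has none with fewer.}

For general degree, define
\begin{equation}
D_k(N)=\sum_{i=0}^k\binom Ni,\qquad N_k(n)=\min\{N:\ D_k(N)\ge2^n\}.
\end{equation}

\statement{Theorem 2}{Fix $k\ge2$. There is a constant $c$ such that the following holds for all sufficiently large $n$. There are a polynomial $P$, and polynomials $F_f$ depending linearly on $f$, such that
\[
Q=F_f+\|f\|\,P
\]
is a perfect degree-$k$ reduction with $N_k(n)-n$ auxiliary variables for every $f:\{0,1\}^n\to\mathbb R$. All coefficients of $Q$ are at most $n^c\|f\|$ in absolute value. Almost every $f$ has no perfect degree-$k$ reduction with fewer auxiliary variables.}

The same number appears when the auxiliary variables are summed out. For $k=2$ the next theorem concerns fully connected Boltzmann machines, for which parameter counting is the standard lower bound (see \cite{Montufar}).

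\statement{Theorem 3}{Fix $k\ge2$ and let $n$ be sufficiently large. Every strictly positive distribution on $\{0,1\}^n$ is the $x$-marginal of a distribution proportional to $e^{-Q(x,b)}$, where $Q$ has degree at most $k$ and $N_k(n)-n$ auxiliary variables. With fewer auxiliary variables, these marginals are not dense among all distributions.}

The last theorem is not exact, but it holds for every $n$.

\statement{Theorem 4}{If $q$ is a prime power with $q(q+1)/2\ge2^n$, then Eq.~(\ref{eq:singer}) perfectly quadratizes every $f:\{0,1\}^n\to\mathbb R$ with $q+1$ auxiliary variables. For odd $n$ one may take $q=2^{(n+1)/2}$.}

Lemma 1 is the lower bound, and Lemma 2 measures the number of spare coefficients. Lemmas 3--6 give the construction. Until the proof of Theorem 4, $k$ is fixed, $n$ is large, $N=N_k(n)=\Theta(2^{n/k})$, and implied constants depend only on $k$.

\subsection{Counting coefficients}

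The first lemma is the argument of \cite{Anthony}.

\statement{Lemma 1}{If $D_k(n+m)<2^n$, almost every $f$ has no perfect degree-$k$ reduction with $m$ auxiliary variables.}

\pf{Proof} If $f$ has one, then $f(x)=Q(x,b(x))$ for some map $b:\{0,1\}^n\to\{0,1\}^m$. For a fixed map, the functions of this form make up a subspace of dimension at most $D_k(n+m)$. There are finitely many maps.\done

We use the following consequence of Ridout's theorem \cite{Ridout} (see \cite[Eq.~(1.2)]{BennettBugeaud}). For every real algebraic irrational $\alpha$ and every $\varepsilon>0$ there is $\kappa>0$ such that
\begin{equation}
|p-\alpha2^{\ell}|\ge\kappa\,2^{-\varepsilon\ell}\qquad\text{for all integers $p$ and $\ell\ge1$.}\label{eq:ridout}
\end{equation}
For $\alpha=\sqrt2$ and $\varepsilon=0.47$, Bauer and Bennett \cite{BauerBennett} proved this with an effective $\kappa$.

\statement{Lemma 2}{For all sufficiently large $n$ we have $D_k(N)-2^n\ge N^{k-3/2}$. For $k=2$ the threshold is effective.}

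\pf{Proof} Put $p=2N-k+3$. We have $D_k(N)=\binom{N+1}{k}+D_{k-2}(N)$, and
\[
2^kk!\binom{N+1}{k}=\prod_{j=0}^{k-1}(p+k-1-2j)=p^k+O(N^{k-2}),
\]
because the shifts $k-1-2j$ sum to zero. Write $n=k\ell+r$ with $0\le r<k$, and put $\alpha=2(k!\,2^r)^{1/k}$. Then
\begin{equation}
2^kk!\,\big(D_k(N)-2^n\big)=p^k-(\alpha2^{\ell})^k+O(N^{k-2}).\label{eq:gap}
\end{equation}
If $k\ge3$, the exponent of 3 in $k!\,2^r$ lies strictly between $0$ and $k$, so $\alpha$ is irrational. If $k=2$ and $r=0$, then $\alpha=2\sqrt2$. If $k=2$ and $r=1$, then $\alpha=4$ and $p$ is odd, so $|p-\alpha2^\ell|\ge1$. Using Eq.~(\ref{eq:ridout}) in the first two cases, we always have $|p-\alpha2^\ell|=\Omega(N^{-0.47})$. Hence
\[
|p^k-(\alpha2^\ell)^k|\ge|p-\alpha2^\ell|\,(\alpha2^\ell)^{k-1}=\Omega(N^{k-1.47}).
\]
The left side of Eq.~(\ref{eq:gap}) is nonnegative, so the lemma follows.\done

\subsection{The variables}

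The layout depends on two integers $H\ge n$ and $L\ge k$, which we fix after Lemma 3. Let $s=(2n)^k$.

\emph{Gates.} There are two \emph{banks}. Each consists of $s$ \emph{sensors}, then $H$ \emph{NOR gates}, then one \emph{flag}. The last $n$ NOR gates of a bank are its \emph{results}. Its sensors and its other NOR gates are called \emph{inner}. After the two banks come $n$ \emph{outputs}. There are thus
\[
h=2(s+H+1)+n
\]
gates, numbered in the order given. Each gate $g$ has a binary variable $z_g$, and the variables of the outputs are the original variables $x_1,\dots,x_n$. The \emph{direction} $d(g)$ is $i$ if $g$ is the $i$th output or the $i$th result of a bank, and is $1$ otherwise. We do not yet say how the NOR gates are wired.

\emph{Selectors.} Let $A=\{0,\dots,L-1\}$. Each sensor $g$ has $k$ \emph{controls} $(g,0),\dots,(g,k-1)$, and every other gate $g$ has one control $(g,0)$. Number the controls $L,L+1,\dots$ in lexicographic order. Let $C$ be the set of controls and $V=A\cup C$. Each $v\in V\setminus\{0\}$ has a binary variable $y_v$, and $y_0$ is an abbreviation:
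\begin{equation}
y_0=k-\eta,\qquad \eta=\sum_{v\ne0}y_v.\label{eq:y0}
\end{equation}
For $S\subseteq V$ write $y^S=\prod_{v\in S}y_v$. Put
\[
t=|C|+h=2h+2s(k-1),\qquad \rho=\binom{L}{k-1}.
\]
The total number of variables, including $x$, is $L+t-1$.

We will have $|V|\le2^n$, so each $v\in V$ is an $n$-bit string. The sensors of a bank are indexed by the $k$-tuples of literals in these $n$ bits. Let $w_g(v)=1$ if $g$ is a sensor and $v$ satisfies all of its literals, and let $w_g(v)=0$ otherwise. Write $w_g(S)=\sum_{v\in S}w_g(v)$. The \emph{reading} of a sensor $g$ on a set $E$ is $\min\{1,w_g(E)\}$.

\emph{Admissible sets.} A $k$-element set $E\subseteq V$ is \emph{admissible} if it contains at most one control. We call $y$ admissible if $(y_v)_{v\in V}$ is the indicator vector of such a set. If $E\subseteq A$, we call $E$ \emph{plain}. Otherwise $E=S\cup\{(g,j)\}$ with $S\subseteq A$. We then call $E$ \emph{tied at $g$} if $j=w_g(S)$, and \emph{untied} if not.

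For each gate $g$ and each $(k-1)$-set $S\subseteq A$ there is exactly one set tied at $g$ that contains $S$. So there are $h\rho$ tied sets. Untied sets occur only when $g$ is a sensor, and there are $2s(k-1)\rho$ of them.

A tied set will store two values of $f$, and any other admissible set will store one. The next lemma decides which values. Its proof is bookkeeping and is in the Appendix. We write $e_i$ for the $i$th unit vector.

\statement{Lemma 3}{There is an integer $c_0$, depending only on $k$, with the following property. Suppose that $n$ is large and
\begin{equation}
|V|\le2^n,\qquad t\rho\le\frac{2^n}{32n^2},\qquad \binom Lk+t\rho\ge2^n.\label{eq:room}
\end{equation}
Then there is a map $\tau$ from admissible sets to $\{0,1\}^n$ such that:
\begin{enumerate}
\item[(a)] $\tau(E)_{d(g)}=0$ if $E$ is tied at $g$, and $\tau(E)_1=1$ if $E$ is untied;
\item[(b)] every point of $\{0,1\}^n$ equals $\tau(E)$ for some $E$, or equals $\tau(E)+e_{d(g)}$ for some $E$ tied at a gate $g$;
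\item[(c)] a circuit with at most $n^{c_0}$ two-input NOR gates computes $\tau(E)$ from the $s$ sensor readings on $E$.
\end{enumerate}}

Since $c_0$ does not depend on $H$, we may now choose
\[
H=n^{c_0}+2n,\qquad L=N+1-t.
\]
There are then exactly $N$ variables, and $h$ and $t$ are $n^{O(1)}$. The first two conditions in Eq.~(\ref{eq:room}) hold because $N=\Theta(2^{n/k})$. For the third, count the $k$-subsets of an $(L+t)$-set that contain at least two of $t$ given elements. This gives
\begin{equation}
D_k(N)-\binom Lk-t\rho\ \le\ D_{k-2}(N)+\binom t2\binom{N-1}{k-2}\ \le\ n^{O(1)}N^{k-2}\ \le\ N^{k-3/2},\label{eq:loss}
\end{equation}
so the third condition follows from Lemma 2.

Wire both banks as the circuit of Lemma 3(c). Using two negations for each bit of $\tau(E)$, and idle gates as needed, arrange that there are exactly $H$ NOR gates and that the results carry $\tau(E)$. Each NOR gate $g$ now has two inputs $g',g''$, possibly equal, among the earlier gates of its bank.

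\subsection{The polynomials}

For a bank $B$, let $\phi_B$ be the variable of its flag and $T_B$ the sum of the variables of its inner gates. Let $\sigma_i$ be the sum of the variables of the two $i$th results, with the two flag variables added when $i=1$. Define the linear forms
\begin{equation}
\zeta_g=\begin{cases}
z_g&\text{if $g$ is a sensor or a NOR gate,}\\
\phi_B-T_B&\text{if $g$ is the flag of $B$,}\\
x_i-\sigma_i&\text{if $g$ is the $i$th output.}
\end{cases}\label{eq:zeta}
\end{equation}

Call a polynomial in the symbols $y_v$ ($v\in V$, including $y_0$) and $z_g$ \emph{tame} if it has degree at most $k$ and its coefficients have absolute value at most $n^{O(1)}$. We need two facts.

First, put $|y|=\sum_{v\in V}|y_v|$, so that $k\le|y|\le k(1+\eta)$. At every binary assignment of the $N$ variables, a tame polynomial has absolute value at most
\begin{equation}
n^{O(1)}(1+h+|y|)^k\le n^{O(1)}|y|^k.\label{eq:tame}
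\end{equation}
Second, its coefficients remain at most $n^{O(1)}$ after we substitute Eq.~(\ref{eq:y0}) and make it multilinear. Indeed, a given multilinear monomial arises only from monomials in its own variables and $y_0$. There are $O(1)$ of these, and each contributes with a bounded multiplier.

\statement{Lemma 4}{There is a tame quadratic $G(y,z)$ with integer coefficients and the following property. Let $y$ be the indicator of an admissible set $E$.
\begin{enumerate}
\item[(a)] If $E$ is plain or untied, then $G(y,\cdot)$ has exactly one minimizer, and it has $x=\tau(E)$.
\item[(b)] If $E$ is tied at $g$, then $G(y,\cdot)$ has exactly two minimizers. The first has $x=\tau(E)$ and the second has $x=\tau(E)+e_{d(g)}$. Passing from the first to the second raises $\zeta_g$ by $1$ and leaves every other form in Eq.~(\ref{eq:zeta}) unchanged.
\end{enumerate}}

\pf{Proof} Let $u_g$ be the sum of $y_v$ over the controls $v$ of $g$, and let $u_B=\sum_{g\in B}u_g$. For admissible $y$ these are $0$ or $1$. Fix a bank $B$. Write $\phi=\phi_B$, let $u_\phi$ be $u_g$ for its flag, and let $B^\circ$ be the bank without its flag. With $\bar z=1-z$, put
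\[
R(z)=\sum_{g\in B\text{ sensor}}z_g+\sum_{g\in B\text{ NOR}}\big(\bar z_{g'}\bar z_{g''}-2z_g\bar z_{g'}-2z_g\bar z_{g''}+3z_g\big).
\]
Each bracket is Rosenberg's penalty \cite{Rosenberg}: it is nonnegative, and vanishes exactly when $z_g=\bar z_{g'}\bar z_{g''}$. For $g\in B^\circ$ let $a_g=R(e_g)-R(0)$, where $e_g$ sets only $z_g$ to $1$. Define
\begin{align}
G_B={}&R(z)-2\sum_{g\in B^\circ}\sum_{v\in V}w_g(v)\,y_vz_g+\sum_{\substack{v=(g,j)\in C\\ g\in B^\circ}}\big(2j+2w_g(v)-a_g\big)y_vz_g\label{eq:line1}\\
&+\phi\,(1-u_\phi-2T_B)+\sum_{g\in B\text{ inner}}u_gz_g\label{eq:line2}\\
&+K\Big[(1-u_B)\phi+\sum_{g\in B^\circ}(u_B-u_g)z_g\Big].\label{eq:line3}
\end{align}
Choose the integer $K=n^{O(1)}$ larger than twice the greatest absolute value that the sum of lines (\ref{eq:line1}) and (\ref{eq:line2}) takes for admissible $y$. For such $y$, the bracket in line (\ref{eq:line3}) is a nonnegative integer and can be made zero. It is therefore zero at every minimizer of $G_B$. There are three cases.

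\emph{Case 1: $E$ contains no control of a gate in $B$.} Then $\phi=0$. What remains of $G_B$ is the sum of the NOR penalties and of the sensor terms $z_g(1-2w_g(E))$. These are simultaneously minimized exactly when the sensors show their readings and the NOR gates are correct. So the minimizer is unique, and $B$ contributes $\tau(E)$ to the vector $\sigma$.

\emph{Case 2: $E=S\cup\{(g,j)\}$ with $g\in B^\circ$.} Then all variables of $B^\circ$ other than $z_g$ are zero, and line (\ref{eq:line1}) equals
\[
R(0)+2\big(j-w_g(S)\big)z_g.
\]
Line (\ref{eq:line2}) equals $(\phi-z_g)^2$ if $g$ is inner, and equals $\phi$ if $g$ is a result. So $\phi=z_g$ or $\phi=0$ respectively. Both values of $z_g$ are optimal if $E$ is tied, and exactly one is optimal if $E$ is untied. The bank contributes $z_ge_{d(g)}$ to $\sigma$.

\emph{Case 3: $E$ contains the control of the flag $g$ of $B$.} Then all variables of $B^\circ$ are zero, and $G_B=R(0)$ for both values of $z_g=\phi$. Again the bank contributes $z_ge_{d(g)}$ to $\sigma$.

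For the $i$th output $g$, put
\[
O_i=(\sigma_i-x_i)(\sigma_i-2x_i)+u_g(3\sigma_i-2x_i).
\]
If $u_g=0$, this is $\sigma_i^2$ for $x_i=0$ and $(\sigma_i-1)(\sigma_i-2)$ for $x_i=1$. It is then nonnegative, and vanishes exactly when $\sigma_i\le2$ and $x_i=\min\{1,\sigma_i\}$. If $u_g=1$, it is $\sigma_i^2+3\sigma_i(1-x_i)$. It is then nonnegative, and vanishes exactly when $\sigma_i=0$, for both values of $x_i$.

Let $G$ be the sum of the two $G_B$ and all the $O_i$. Whenever both $G_B$ are minimized, every $\sigma_i$ is at most 2. If moreover $E$ contains the control of the $i$th output, then $\sigma_i=2\tau(E)_i=0$ by Lemma 3(a). So $x$ can be chosen to make every $O_i$ vanish. The minimizers of $G$ are thus exactly the assignments that minimize both $G_B$ and make every $O_i$ vanish.

If $E$ is plain, this gives $x=\tau(E)$. If $E$ contains the control of the $i$th output, then $x_i$ is free and the other outputs agree with $\tau(E)$. If $E$ contains a control of a gate $g$ in a bank, the other bank is in Case 1, so $x$ is the coordinatewise OR of $\tau(E)$ and $z_ge_{d(g)}$. By Lemma 3(a), this is $\tau(E)$ if $E$ is untied and $\tau(E)+z_ge_{d(g)}$ if $E$ is tied.

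Finally, between the two minimizers of a tie at $g$, exactly the following variables change, each from $0$ to $1$:
\begin{center}
\begin{tabular}{c|c|c|c|c}
$g$ & inner gate of $B$ & $i$th result & flag of $B$ & $i$th output\\\hline
variables & $z_g,\ \phi_B,\ x_1$ & $z_g,\ x_i$ & $\phi_B,\ x_1$ & $x_i$
\end{tabular}
\end{center}
Substituting into Eq.~(\ref{eq:zeta}) proves the last claim.\done

Let $Z\subseteq\{0,1\}^N$ be the set of points $(y,z)$ for which $y$ is admissible and $z$ minimizes $G(y,\cdot)$. By Lemmas 3(b) and 4, every $x\in\{0,1\}^n$ occurs in some point of $Z$.

\statement{Lemma 5}{There is a tame polynomial $P_1$ that vanishes on $Z$ and is at least $(|y|/k)^k$ outside $Z$.}

\pf{Proof} Let $\gamma(E)$ be the minimum of $G(y,\cdot)$ when $y$ is the indicator of $E$. Then $|\gamma(E)|\le n^{O(1)}$, so
\[
G'=G-\sum_{E\text{ admissible}}\gamma(E)\,y^E
\]
is tame. For admissible $y$, exactly one $y^E$ is $1$ and the others are $0$. Hence $G'$ is zero on $Z$, and at least $1$ at all other points with admissible $y$. At these points $|y|=k$. Now put
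\[
P_0=y_0(y_0-1)(1+\eta)^{k-2}+\sum_{v,v'\in C,\ v<v'}y_vy_{v'}.
\]
This is tame, takes nonnegative integer values, and vanishes exactly for admissible $y$. For inadmissible $y$ we have
\[
P_0\ge\Big(\frac{1+\eta}{k+2}\Big)^k\ge\Big(\frac{|y|}{k(k+2)}\Big)^k.
\]
When $\eta\le k$, the first inequality follows from $P_0\ge1$. When $\eta>k$, it follows from $y_0(y_0-1)\ge(\eta-k)^2$ and $\eta-k\ge(1+\eta)/(k+2)$. By Eq.~(\ref{eq:tame}), $P_1=G'+K'P_0$ has the required property for a suitable $K'=n^{O(1)}$.\done

\statement{Lemma 6}{There are polynomials $F_f$, depending linearly on $f$, such that $F_f=f(x)$ at every point of $Z$, and $F_f$ is tame uniformly for $\|f\|\le1$.}

\pf{Proof} For a gate $g$ and a $(k-1)$-set $S\subseteq A$, let $E$ be the set tied at $g$ that contains $S$, and put
\[
\Delta(g,S)=f\big(\tau(E)+e_{d(g)}\big)-f\big(\tau(E)\big).
\]
Define the polynomial of degree at most $k$
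\[
F'=\sum_{g,S}\Delta(g,S)\,y^S\zeta_g.
\]
Consider the two points of $Z$ that belong to the tied set given by $g$ and $S$. There $y^S=1$, and $y^{S'}=0$ for every other $(k-1)$-set $S'\subseteq A$. By Lemma 4(b), $F'$ increases by exactly $\Delta(g,S)$ from the first point to the second, and so does $f(x)$. Therefore, on $Z$, the difference $f(x)-F'$ depends only on the admissible set $E$. Call it $\theta(E)$, and put
\begin{equation}
F_f=F'+\sum_{E\text{ admissible}}\theta(E)\,y^E.
\end{equation}
This is linear in $f$ and equals $f(x)$ on $Z$. If $\|f\|\le1$, then $F'$ is tame, and $|\theta(E)|\le n^{O(1)}$ by Eq.~(\ref{eq:tame}).\done

\subsection{Proofs of the theorems}

\pf{Proof of Theorem 2} By Lemma 6 and Eq.~(\ref{eq:tame}), $|F_f|\le n^{O(1)}\|f\|\,|y|^k$ everywhere. By Lemma 5 we can therefore choose $P=\Lambda P_1$, with $\Lambda=n^{O(1)}$ independent of $f$, so that $Q=F_f+\|f\|P$ is at least $\|f\|$ outside $Z$. On $Z$ we have $Q=f(x)$, and every $x$ occurs in $Z$. Minimizing $Q$ over the $N-n$ variables other than $x$ thus gives $f(x)$. The coefficient bound follows from tameness, and the lower bound is Lemma 1.\done

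\pf{Proof of Theorem 1} Take $k=2$, and note that $8D_2(N)=(2N+1)^2+7$. The minimality of $N$ and Lemma 2 give
\[
(2N-1)^2<2^{n+3}<(2N+1)^2
\]
for large $n$. Hence $N=\lfloor2^{(n+1)/2}\rceil$, and Theorem 2 applies. Every threshold on $n$ used for $k=2$ is effective.\done

\pf{Proof of Theorem 3} Write the distribution as $e^{-f(x)}$. Let $\mu(x)\ge1$ be the number of points of $Z$ in which $x$ occurs. For a function $\psi$ in the box $\|\psi-f\|\le1$, put
\[
Q_{\psi,\lambda}=F_{\psi+\log\mu}+\lambda P_1,\qquad \Phi_\lambda(\psi)(x)=-\log\sum_b e^{-Q_{\psi,\lambda}(x,b)}.
\]
The points of $Z$ contribute exactly $e^{-\psi(x)}$ to the sum, and $P_1\ge1$ at all other points. So $\Phi_\lambda(\psi)\to\psi$ uniformly on the box as $\lambda\to\infty$. For large $\lambda$, the continuous map $\psi\mapsto f+\psi-\Phi_\lambda(\psi)$ sends the box into itself. By Brouwer's theorem it has a fixed point, and there $\Phi_\lambda(\psi)=f$, as required.

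With $N'<N$ variables in total, the marginal probabilities are rational functions of the exponentials of the $D_k(N')-1<2^n-1$ nonconstant coefficients. Any $2^n-1$ of these probabilities are therefore algebraically dependent. So the marginals lie in a proper algebraic subset of the probability simplex.\done

\pf{Proof of Theorem 4} Let $M=q^2+q+1$. By Singer's theorem \cite{Singer}, there are integers $0\le p_0<\dots<p_q<M$ such that each nonzero residue modulo $M$ equals $p_j-p_i$ for exactly one ordered pair $(i,j)$. Read indices modulo $q+1$, and let $\omega_i$ be the least positive residue of $p_{i+1}-p_i$. The $\omega_i$ sum to $M$. Each integer from $1$ to $M-1$ is the $\omega$-weight of exactly one cyclic arc $\{i,i+1,\dots,j-1\}$ with $i\ne j$.

Let $X(x)=1+\sum_{r=1}^n2^{r-1}x_r$, and let $(i(x),j(x))$ describe the arc of weight $X(x)$. The complementary arc has weight $M-X(x)>2^n$. So different $x$ give different \emph{unordered} pairs $\{i(x),j(x)\}$. Take auxiliary variables $b_0,\dots,b_q$. As in domain-wall encodings \cite{Chancellor}, use the differences $\delta_i=b_i-b_{i-1}$, and put $J=\sum_i\delta_i^2$. The quadratization is
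\begin{equation}
Q=-\sum_{x'\in\{0,1\}^n}f(x')\,\delta_{i(x')}\delta_{j(x')}+(q+1)\|f\|\Big[J-2+3\Big(\sum_i\omega_ib_i-X(x)\Big)^2\Big].\label{eq:singer}
\end{equation}
If $b$ is the indicator of the arc of weight $X(x)$, then $\delta_{i(x)}=1$, $\delta_{j(x)}=-1$, and the other differences vanish. The bracket is then zero, and $Q=f(x)$.

For every other $b$ we claim that $Q\ge\|f\|$. The number $J$ is even and at most $q+1$, and the first sum has absolute value at most $\binom J2\|f\|$. If $J=0$, then $b$ has weight $0$ or $M$, so the bracket is at least $1$. If $J=2$, then $b$ is an arc of the wrong weight, so the bracket is at least $3$. If $J\ge4$, then $(q+1)(J-2)\ge J(J-2)\ge1+\binom J2$. This proves the claim in each case.\done

\section{Examples}

Theorem 1 is proved only for large $n$, so the examples use Theorem 4. Consider an arbitrary function of the pixels in a square mask, as in the image de-blurring problems mentioned in \cite{DC}. For a $3\times3$ mask we have $n=9$. Since $32\cdot33/2\ge512$, Eq.~(\ref{eq:singer}) with $q=32$ uses 33 auxiliary variables. For $4\times4$ and $5\times5$ masks we take $q=367$ and $q=8192$.

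\subsubsection*{Previous state-of-the-art}

The best published construction for arbitrary functions that we know of is the pairwise cover counted in Eq.~(\ref{eq:covers}).

\subsubsection*{Comparison}

The table gives numbers of auxiliary variables.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Mask & $n$ & Pairwise covers & Theorem 4 & Lower bound (Lemma 1)\\\hline
$3\times3$ & 9 & 37 & 33 & 23\\
$4\times4$ & 16 & 494 & 368 & 346\\
$5\times5$ & 25 & 12261 & 8193 & 8167\\\hline
\end{tabular}
\end{center}
For odd $n\ge3$ we have $N_2(n)=2^{(n+1)/2}$, so Theorem 4 exceeds the lower bound by exactly $n+1$. (For $n=1$ there is nothing to quadratize.) Unlike those of Theorem 2, the coefficients in Eq.~(\ref{eq:singer}) grow exponentially with $n$.

\section{Discussion}

\subsection{Why 4 variables are special}

No coefficient is spare exactly when $D_2(N)=2^n$, that is, when
\[
(2N+1)^2+7=2^{n+3}.
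\]
This is the Ramanujan--Nagell equation \cite{Nagell}. Its only solutions with $n\ge3$ are $(n,N)=(4,5)$ and $(12,90)$. In these two cases no construction like ours can attain the counting bound. It would need a nonzero quadratic vanishing on $Z$, in addition to $2^n$ quadratics that are independent on $Z$. The theorem of Dattani and Chau attains the bound in the first case by letting the optimal value of the auxiliary variable depend on $f$. We do not know whether its only counterpart holds: can all 12-variable functions be perfectly quadratized with 78 auxiliary variables?

\subsection{The range of $n$}

We have not computed $n_0$, and our proof would give a value well beyond the sizes used in practice. The exact answer remains open for $5\le n<n_0$. For $n=5$ the counting bound is 3.

For $k\ge3$ our threshold is ineffective, because Ridout's theorem is. It becomes effective if one more auxiliary variable is allowed. That variable adds $D_{k-1}(N)$ coefficients, which covers the loss in Eq.~(\ref{eq:loss}) without Lemma 2.

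\appendix
\section*{Appendix: Proof of Lemma 3}

\emph{Disjoint subcubes.} Let $\beta=\lceil\log_2(n+1)\rceil$, and take three consecutive disjoint blocks of $\beta$ coordinates, starting at coordinate 2. For $0\le i\le n$, choose the first two blocks that do not contain coordinate $i$. Let $W_i$ be the set of $x\in\{0,1\}^n$ that spell $i$ in binary on both of these blocks. Any two such choices share a block, so the $W_i$ are disjoint.

For $i\ge1$, split $W_i$ into $W_i^0$ and $W_i^1$ according to the value of $x_i$. Let $W_0^1=\{x\in W_0:x_1=1\}$. Each of these subcubes has $2^{n-2\beta-1}\ge2^n/(32n^2)\ge t\rho$ points.

\emph{The map $\tau$.} Order the points of $\{0,1\}^n$ as binary numbers. Order subsets $\{v_1<v_2<\cdots\}$ of $A$ of a given size by their rank $\sum_i\binom{v_i}{i}$.
\begin{enumerate}
\item For each $i\ge1$, list the sets tied at gates of direction $i$, lexicographically by $(g,S)$. Send the $r$th set $E$ to the $r$th point of $W_i^0$. Then $\tau(E)+e_i$ is the $r$th point of $W_i^1$.
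\item List the untied sets $S\cup\{(g,j)\}$ lexicographically by the triples $\big(g,\,S,\,(j-w_g(S))\bmod k\big)$, whose last entry ranges over $1,\dots,k-1$. Send the $r$th set to the $r$th point of $W_0^1$.
\item Let $U$ be the set of points used so far, counting both points of each tied set. Then $|U|=2h\rho+2s(k-1)\rho=t\rho$. Send the $r$th plain set to the $r$th point outside $U$, or to the zero vector if there is no such point.
\end{enumerate}
Property (a) is immediate. Property (b) holds because $\binom Lk\ge2^n-t\rho$.

\emph{Recovering $E$ from the readings.} This is a form of nonadaptive group testing \cite{KautzSingleton}. Suppose we know the set of length-$i$ prefixes of the elements of $E$, starting with $i=0$. There are at most $k$ of them. For one such prefix $\pi$, choose at most $k-1$ literals on the first $i$ bits that together hold for $\pi$ and for none of the other prefixes. Add a literal specifying bit $i+1$, and repeat it until there are $k$ literals. The corresponding sensor tells whether this extension of $\pi$ is a prefix of an element of $E$. After $n$ rounds we know $E$.

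\emph{Computing $\tau(E)$.} Given $n,H,L$ and $E$, the type of $E$ and its position in the relevant list are found by arithmetic on integers of $O(n)$ bits. Here we use $H,L\le|V|\le2^n$. The number of points of a subcube that lie below a given integer can be computed digit by digit, as in enumerative coding \cite{Cover}. For the set of the first $r$ points of a subcube, the corresponding count is the minimum of that number and $r$. The set $U$ is a disjoint union of $2n+1$ such sets, so we can also count the points outside $U$ below a given integer. Binary search now finds the $r$th point of any of our subcubes, or of the complement of $U$.

Thus a single algorithm, depending only on $k$, computes $\tau(E)$ from $n,H,L$ and the readings in time $n^{O(1)}$. An algorithm with polynomial running time is simulated by Boolean circuits of polynomial size \cite{Savage}, and NOR gates form a complete basis. Fixing the inputs $n,H,L$ in such a circuit proves (c), with an exponent $c_0$ that is independent of $H$ and $L$.\done

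\end{document}
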